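# Optimal Fixed Point Errors of Black-Box Monte Carlo Algorithms for Rooted Fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a Markov chain can reproduce a fractional power $0<n<1$ of a staggered fermion determinant if each step may perform only $K$ shifted linear solves. The Dirac operator is a black box whose $N\times N$ kernel has spectrum in $[1,\kappa]$, and only the configuration is kept between steps. The error in the equilibrium action is measured for the worst operator, which need be neither local nor continuous in the configuration. For $K<N/4$ this error is never zero. Let $\gamma=\ln(1+1/\ln\kappa)$. If also $K\ge32$ and $\gamma K$ exceeds a constant multiple of $\ln(N/\sin\pi n)$, the least error is $e^{-\Theta(\gamma K)}$ for shifts fixed in advance, as in Rational Hybrid Monte Carlo, and $e^{-\Theta(\gamma K^2)}$ for random shifts. At fixed $K$ the error grows at least linearly in $N$, unless the transition probabilities are smaller than exponential in $N$. For smooth operators, exact detailed balance with $K<N/4$ is incompatible with ergodicity in the worst case.

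## I. Introduction

Simulations with rooted staggered quarks sample gauge fields with a weight containing $\det\mathcal M^n$, where $n=N_f/4$ is not an integer. For integer $n$, Hybrid Monte Carlo [1] is exact and performs a fixed number of linear solves per trajectory. For fractional $n$ the standard method was for many years the $R$ algorithm [2], whose fixed point $e^{-(S+\Delta S)}$ has $\Delta S=O(\delta\tau^2)$. Clark and Kennedy [3] obtained this and related expansions from a common fixed point condition. They also argued that a Metropolis test cannot remove the error, because the $R$ integrator is neither reversible nor area preserving.

The methods that followed have no step size errors, but they pay in another way. Rational Hybrid Monte Carlo (RHMC) [4,5] replaces the fractional power by a rational function. Its error falls exponentially with the number of poles, and in practice is pushed below the rounding error. A noisy acceptance test [4,6–8] can correct for the approximation, but it sums an infinite series stochastically, so its cost has no upper bound. One gives up either exactness or a bound on the work.

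We ask here whether this choice is forced, and how small $\Delta S$ can be made with $K$ solves per step. For algorithms that treat the operator as a black box we find that the choice is forced when $K<N/4$, and we identify two regimes. When $K$ is small compared with the logarithm of the volume, the error of any algorithm with reasonable transition probabilities is extensive, as that of RHMC is. Beyond this scale RHMC is optimal in order of exponent among methods with fixed shifts, but drawing some shifts at random changes the exponent from $K$ to $K^2$. No algorithm in the class does better. Section II gives the precise statements.

The closest obstruction we know is Gindikin's theorem [9]: on $N\times N$ positive Hermitian matrices, $\det A^{-n}$ is the Laplace transform of a positive measure only if $n$ is a non-negative integer or $n>N-1$. This excludes one kind of pseudofermion representation, but says nothing about general algorithms. Lower bounds for Gaussian sampling [10] and for spectral sums [11] use randomly rotated spectra, as we do. They count multiplications only, and concern a prescribed accuracy rather than exactness. We know of no earlier lower bound on $\Delta S$ that holds for all algorithms, nor of an earlier error bound of the form $e^{-cK^2}$.

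Several ingredients are borrowed. Our upper bound combines the usual error formula for rational approximation of Stieltjes functions (see [12]) with Poisson thinning [13], in the spirit of the noisy correction of [4,8]. The linear relations behind our lower bounds are relatives of Micchelli's recurrence for simplex splines [14] and of the hook condition of Berele and Regev [15].

In §II we define the class of algorithms and state the results. The upper bounds are derived in §III and the lower bounds in §IV, and §V treats smooth operators. The appendices contain the lemmas on which the lower bounds rest.

## II. Algorithms and Their Errors

### A. Linear Solves

Let $Q$ be a standard Borel space of configurations, with a probability measure $\mu$ that includes the gauge action. We fix a partition $Q=E_0\cup E_1$ into two sets of positive measure. In units of the quark mass the staggered operator is $M=1+D$, where
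$$
D(q)=\begin{pmatrix}0&-B(q)^\dagger\\ B(q)&0\end{pmatrix},\qquad \mathcal M(q)=1+B(q)^\dagger B(q),
$$
and $B(q)$ is a complex $N\times N$ matrix. An operator is *admissible* if it is measurable in $q$ and every $\mathcal M(q)$ has spectrum in $[1,\kappa]$, where $\kappa>1$. The desired distribution is $\pi\propto\det\mathcal M^n\mu$, with $0<n<1$.

**Definition 1.** A *solve* takes a configuration $q$, complex numbers $\alpha,\beta$ and vectors $v,v'$, and returns
$$
w=(\alpha D(q)+\beta)^{-1}\bigl(D(q)v+v'\bigr). \tag{1}
$$
A *$K$-solve algorithm* is a Markov chain on $Q$ that sees the operator only through solves, makes at most $K$ of them per step, and almost surely poses no singular system. All other measurable computation and all randomness are free. It has *fixed shifts* if the pairs $(\alpha_i,\beta_i)$, $i\le K$, are prescribed in advance and give non-singular systems for every admissible operator.

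Equation (1) includes multiplication by $M$ and $M^\dagger$, and hence the pseudofermion heatbath. It also includes shifted inversion of $\mathcal M$: if $\beta^2=1+s\neq0$, the upper half of $(D+\beta)^{-1}(v,0)$ is $\beta(\mathcal M+s)^{-1}v$. A rational function of $\mathcal M$ of degree $d$ with no poles in $[1,\kappa]$ can thus be applied with $2d$ solves. When $D$ is differentiable, we also count the evaluation of all first derivatives of $D(q)v$ as one solve. A step is a whole trajectory, after which the auxiliary fields are discarded.

**Definition 2.** An algorithm has *error* $\varepsilon$ if, for every admissible operator, it has a unique fixed point, and this is $e^{-\Delta S}\pi$ with $\sup\Delta S-\inf\Delta S\le\varepsilon$. We write $\varepsilon_K$ for the infimum of the errors of $K$-solve algorithms, and $\varepsilon_K^{\rm fix}$ for the infimum over those with fixed shifts.

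For $n=1$, three solves suffice for an exact pseudofermion Metropolis step. For any $n$, $2N$ solves suffice to read off the old and new operators, which again gives zero error.

### B. Results

We put $\gamma=\ln(1+1/\ln\kappa)$, which is about $1/\ln\kappa$ for light quarks.

**Theorem 1.** *Let $1\le K<N/4$ and $N_0=4K+1$. Then*
$$
\varepsilon_K\ge\Bigl(\frac{\sin\pi n}{12N_0}\Bigr)^{N_0}e^{-30\gamma N_0^2}>0. \tag{2}
$$
*There are absolute constants $c,C>0$ such that, if moreover $K\ge32$ and $\gamma K\ge C\ln(N/\sin\pi n)$, then*
$$
e^{-C\gamma K^2}\le\varepsilon_K\le e^{-c\gamma K^2},\qquad e^{-C\gamma K}\le\varepsilon_K^{\rm fix}\le e^{-c\gamma K}.
$$

**Theorem 2.** *Let $K,L\ge1$, and let a $K$-solve algorithm have error $\varepsilon$. Suppose that, for every admissible operator, a step started from $\mu$ crosses from $E_0$ to $E_1$ with probability at least $e^{-LN}$, and likewise from $E_1$ to $E_0$. Then, with $C$ an absolute constant,*
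$$
\varepsilon\ge N/N_*\qquad\text{whenever}\qquad N\ge N_*=CLK^5e^{300\gamma K}/\sin^2\pi n .
$$

The operators used to prove these lower bounds are step functions of $q$. This is no restriction for discrete fields. For continuous fields the next theorem allows smooth operators, at the price of assuming detailed balance.

**Theorem 3.** *Let $1\le K<N/4$, and let $\theta:Q\to[0,1]$ be any measurable function, for instance a smooth one. Suppose that, for every admissible operator of the form $B(q)=\theta(q)B$, a $K$-solve algorithm satisfies detailed balance with respect to some $e^{-\Delta S}\pi$ with $\sup\Delta S-\inf\Delta S\le\varepsilon$. Then for some such operator a step started from $\mu$ almost surely obeys*
$$
|\theta(q')^2-\theta(q)^2|\le C(n,\kappa)\,\varepsilon^{1/(2(4K+1)^2)} .
$$
*In particular, if $\varepsilon=0$ the chain never changes $\theta$.*

## III. Rational Algorithms

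### A. Fixed Shifts

Put $\nu=n/2$ and $\rho(s)=\pi^{-1}\sin(\pi\nu)s^{-\nu}$, so that $x^{-\nu}=\int_0^\infty\rho(s)\,ds/(x+s)$. Let $\ell=\ln\kappa$, $J=\lceil\ell\rceil$ and $d\ge J$. Divide $[1,\kappa]$ into $J$ cells of equal logarithmic length. Place nodes $c_1,\dots,c_d$ at their geometric centres, at least $\lfloor d/J\rfloor$ to each cell, and set
$$
Z(x)=\prod_{i=1}^d\Bigl(\frac{x-c_i}{x+c_i}\Bigr)^2 .
$$
Since $|x-c|/(x+c)=\tanh(\frac12|\ln(x/c)|)$, on $[1,\kappa]$ we have
$$
0\le Z\le\zeta\equiv(\ell/4J)^{2\lfloor d/J\rfloor}\le\min\{1/16,\;e^{-\gamma d/2}\}.
$$
The last step uses $\ln(4J/\ell)\ge\gamma J/2$. This is clear for $\ell\le1$, and for $\ell>1$ it follows from $J\le2\ell$ and $\gamma\le1/\ell$. Note also that $Z(-s)\ge1$ for $s\ge0$.

Define
$$
e(x)=Z(x)\int_0^\infty\frac{\rho(s)\,ds}{Z(-s)(x+s)},\qquad
g(x)=x^{-\nu}-e(x)=\int_0^\infty\frac{1-Z(x)/Z(-s)}{x+s}\,\rho(s)\,ds .
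$$
The numerator in the last integral vanishes at $x=-s$. Hence $g$ is a polynomial of degree less than $2d$ divided by $\prod(x+c_i)^2$. On $[1,\kappa]$ we have $1-\zeta\le x^\nu g\le1$. The functions $g$, $1/g$ and $Z/g$ therefore have degree at most $2d$ and no poles there.

Draw a standard complex Gaussian $\eta$ and set $\Phi=g(\mathcal M(q))^{-1}\eta$. Propose $q'\sim\mu$, and accept it with probability $\min\{1,\exp(|\eta|^2-|g(\mathcal M(q'))\Phi|^2)\}$. This step uses $8d$ solves with fixed shifts. It satisfies detailed balance with respect to
$$
\det g(\mathcal M)^{-2}\mu\;\propto\;c(q)^{-2}\pi,\qquad c(q)=\det\bigl(\mathcal M^\nu g(\mathcal M)\bigr)\in[(1-\zeta)^N,1].
$$
The acceptance probability averaged over $\eta$ is at least $(1+4\kappa)^{-N}$, so the fixed point is unique by Doeblin's criterion. The error is at most $4N\zeta$. An RHMC trajectory for the same pseudofermion action has the same fixed point, and may replace this step in what follows at the cost of its force evaluations.

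### B. Random Shifts

We now cancel the factor $c^{-2}$ by tossing two coins, each with success probability close to $c(q')$. For a standard complex Gaussian $z$,
$$
c=\det(1+e/g)^{-1}=\bigl\langle e^{-z^\dagger(e/g)z}\bigr\rangle,\qquad
z^\dagger\frac eg z=\int_0^\infty\frac{y^\dagger(\mathcal M+s)^{-1}z}{Z(-s)}\rho(s)\,ds,
$$
where $y=(Z/g)z$ and all functions are evaluated at $\mathcal M(q')$. The vector $y$ is small, and it does not depend on $s$. We pay for it once, after which each value of the integrand costs one solve.

Let $u(s)$ equal $1$, $s^{\nu-1}$ and $\kappa^\nu/s$ on $(0,1]$, $[1,\kappa]$ and $[\kappa,\infty)$ respectively. Then $x^\nu/(x+s)\le u(s)$ on $[1,\kappa]$, whence
$$
0\le y^\dagger(\mathcal M+s)^{-1}z\le2\zeta u(s)|z|^2,\qquad \delta\equiv2\zeta\int_0^\infty u\rho\,ds\le2\zeta(2+\ell).
$$
Draw a Poisson process of shifts with intensity $2\zeta|z|^2u(s)\rho(s)\,ds$. Let each shift cast a veto, independently, with probability
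$$
\frac{y^\dagger(\mathcal M+s)^{-1}z}{2\zeta u(s)|z|^2Z(-s)} .
$$
Given $z$, the number of vetoes is Poisson with mean $z^\dagger(e/g)z$. The probability that there is no veto is thus exactly $c$.

To bound the cost, we declare failure without any further solves if more than $j$ shifts are drawn. This happens with probability at most
$$
\frac{\langle(\delta|z|^2)^{j+1}\rangle}{(j+1)!}=\delta^{j+1}\frac{N(N+1)\cdots(N+j)}{(j+1)!}\le(N\delta)^{j+1}.
$$
The coin always succeeds if no shift is drawn. Its success probability $\tilde c$ therefore obeys $\tilde c\ge1-N\delta$ and $c-(N\delta)^{j+1}\le\tilde c\le c$.

We keep a move of §III A only if two independent coins both succeed at $q'$. This multiplies the off-diagonal transition probabilities by $\tilde c(q')^2$, so detailed balance holds with respect to $(\tilde c/c)^2\pi$. For $N\delta\le\frac14$ the fixed point remains unique, and
$$
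0\le\Delta S\le4(N\delta)^{j+1}\qquad\text{with}\qquad 16d+2j\ \text{ solves}. \tag{3}
$$
The additional rejection probability is at most $2N\delta$. The costs $d$ and $j$ add, whereas in the exponent of (3) they multiply.

For the upper bounds of Theorem 1, take $d=\lfloor K/32\rfloor\ge K/64$ and $j=\lfloor K/4\rfloor$, and suppose $\gamma K\ge1024\ln N$. Then $d\ge J$ and $\ell\le1/\gamma<N$, so
$$
N\delta\le6N^2e^{-\gamma K/128}\le\tfrac14e^{-\gamma K/256}.
$$
Hence $\varepsilon_K\le e^{-\gamma K^2/1024}$ and $\varepsilon_K^{\rm fix}\le4N\zeta\le e^{-\gamma K/256}$.

## IV. Equilibrium Distributions

### A. Two-Valued Operators

Consider an algorithm with error $\varepsilon$ and transition kernel $P$. Let $B(q)$ be $0$ on $E_0$ and a fixed matrix $B$ on $E_1$, and put
$$
a=\int_{E_0}P(q,E_1)\,\mu(dq),\qquad b=\int_{E_1}P(q,E_0)\,\mu(dq).
$$
In equilibrium the fluxes between $E_0$ and $E_1$ are equal, so
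$$
e^{-\varepsilon}a\le\det(1+B^\dagger B)^n\,b\le e^\varepsilon a . \tag{4}
$$
Moreover $a>0$, since otherwise the restriction of the fixed point to $E_0$ would give a second fixed point.

Fix a finite set $X\subset[1,\kappa]$. Let $k=(k_x)_{x\in X}$ be non-negative integers with sum $N$. We take $B=V\Sigma U^\dagger$, where $U,V$ are independent Haar unitaries and the diagonal matrix $\Sigma$ has the entry $\sigma_x=\sqrt{x-1}$ with multiplicity $k_x$. The averages $a(k)$ and $b(k)$ still satisfy (4), with the determinant equal to $\prod x^{k_x}$. We identify a subset $I\subset X$ with its indicator vector $k$.

Each of $a(k)$ and $b(k)$ is the probability that a procedure making $K$ solves with the single random matrix $D$ reports success. We call such a function a *$K$-solve probability*. Padding $B$ with a zero block shows that we may reduce the dimension $N$ at will.

For a set $X$ of $2m$ positive numbers, all our bounds are expressed through
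$$
\Gamma(X)=\frac1{\sin\pi n}\sum_{x\in X}\ \prod_{x'\ne x}\frac{\sqrt x+\sqrt{x'}}{|\sqrt x-\sqrt{x'}|}.
$$
By Lemma 3, the geometric progression from $1$ to $\kappa$ has
$$
\Gamma\le2m\,e^{30\gamma m}/\sin\pi n . \tag{5}
$$

### B. Random Shifts

Take $N=N_0$, and let $X$ be the geometric progression with $2N_0$ points. Write $\mathcal R(X)$ for the space of functions on the $N$-element subsets of $X$ spanned by the products
$$
I\mapsto\prod_{x\in I}R(x),
$$
where $R$ is rational, of degree at most $2K$, and has no poles in $X$.

Corollary 1 shows that every $K$-solve probability lies in $\mathcal R(X)$, however the shifts are chosen. Lemma 4 shows that non-zero elements of $\mathcal R(X)$ can satisfy (4) only if $\varepsilon\ge(6\Gamma)^{-N_0}$. Together with (5) this proves (2). If $\gamma K\ge\ln(N/\sin\pi n)$, the prefactor in (2) is also at least $e^{-C\gamma K^2}$.

### C. Fixed Shifts

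Now let $X$ be the geometric progression with $2m$ points, where $m=2K+1$, and take $N=2m-1=N_0$. By Lemma 1 and Corollary 1,
$$
a(X\setminus x)=f_1(x)/p(x),\qquad b(X\setminus x)=f_2(x)/p(x),
$$
where $f_1,f_2$ are polynomials of degree less than $m$, and $p>0$ depends only on the list of shifts. The determinant is proportional to $1/x$. Thus (4) says that $x^nf_1$ agrees on $X$ with a constant multiple of $f_2$, to within a factor $e^\varepsilon$. Lemma 2 and (5) give
$$
\varepsilon_K^{\rm fix}\ge\frac1{2\Gamma}\ge\frac{\sin\pi n}{4m}e^{-30\gamma m},
$$
which completes the proof of Theorem 1.

### D. Volume Dependence

The random shifts of §III B help only once $N\delta<1$. Theorem 2 says that this threshold reflects a real obstruction. When the multiplicities $k_x$ are large, there is a choice of $k$ near which any algorithm behaves as though its shifts were fixed. The error found in §IV C is then incurred once for each eigenvalue that is moved, and these errors accumulate. The proof is given in Appendix C.

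## V. Exact Algorithms

### A. Detailed Balance

We now prove Theorem 3. By padding we may take $N=N_0$. Let $X$ consist of the points $x_i=1+(\kappa-1)i/2N$ for $1\le i\le2N$, and draw $B$ as in §IV A for a subset $I\subset X$. A solve or a force evaluation for $\theta(q)B$ can be simulated by one solve for $B$. The weight of $q$ is $\prod_{x\in I}u_q(x)^n$, where $u_q(x)=1+\theta(q)^2(x-1)$.

Let $A_I$ be the measure $\mu(dq)P(q,dq')$ averaged over $U$ and $V$, and let $A_I^T$ be its transpose. Write $a(I)$ and $b(I)$ for their densities with respect to $\sum_I(A_I+A_I^T)$. For every measurable $F\subset Q\times Q$, both $A_I(F)$ and $A_I^T(F)$ are $K$-solve probabilities. Since $\mathcal R(X)$ is defined by finitely many linear equations, $a,b\in\mathcal R(X)$ for almost every $(q,q')$.

Detailed balance gives, almost everywhere,
$$
e^{-\varepsilon}a(I)\le b(I)\prod_{x\in I}z(x)^n\le e^\varepsilon a(I),\qquad z(x)=u_{q'}(x)/u_q(x).
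$$
Suppose $h=|\theta(q')^2-\theta(q)^2|>0$. Then $z$ is a Möbius transformation, so it identifies $\mathcal R(X)$ with $\mathcal R(z(X))$. Its values on $X$ lie in $[1/\kappa,\kappa]$, and
$$
|z(x_i)-z(x_j)|=\frac{h\,|x_i-x_j|}{u_q(x_i)u_q(x_j)}\ge\frac{h(\kappa-1)|i-j|}{2N\kappa^2}.
$$
With $C_\kappa=8\kappa^3/(\kappa-1)$ it follows that
$$
\Gamma(z(X))\sin\pi n\le\sum_{i=1}^{2N}\frac{(C_\kappa N/h)^{2N-1}}{(i-1)!\,(2N-i)!}=\frac{(2C_\kappa N/h)^{2N-1}}{(2N-1)!}\le\Bigl(\frac{2eC_\kappa}h\Bigr)^{2N-1}.
$$
Hence $6\Gamma\le(C/h)^{2N}$ for some $C=C(n,\kappa)$. By Lemma 4, $a=0$ wherever $\varepsilon<(h/C)^{2N^2}$. Moves of that size have zero probability on average over $U$ and $V$, and so for almost every $B$. This proves the theorem.

In particular, no black-box acceptance test can give the $R$ algorithm exact detailed balance and ergodicity for all smooth operators, if the trajectory and the test together use fewer than $N/4$ solves. This supports the conclusion of [3] for a reason that does not involve the integrator.

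### B. Evading the Bounds

There are two ways to be exact that show why our hypotheses are needed.

The first is to give up the bound on the work. With $j=\infty$ the algorithm of §III B satisfies detailed balance exactly, and uses at most $16d+2N\delta$ solves on average.

The second is to give up detailed balance on a continuous space, as is done by samplers with noisy gradients [16]. Let $Q$ be a circle, let $\pi\propto e^{-S}$ be smooth, and let $\hat F$ be an unbiased estimate of $S'$ with a known bound $|\hat F|\le\lambda$. Given bounds on the derivatives of $B$ and of the gauge action, $\mathbb Z_2$ noise provides such an estimate with a few solves. Move by an exponentially distributed distance of mean $1/\lambda$, in the direction $\pm$ with probability $\frac12(1\mp\hat F/\lambda)$; compare [17]. With $G(u)=\frac12\lambda e^{-\lambda|u|}$ the transition density is $G(q'-q)+G'(q'-q)S'(q)/\lambda^2$. Therefore $\pi P=(G-G''/\lambda^2)*\pi=\pi$. Theorem 3 thus needs detailed balance, and Theorem 1 cannot be restricted to operators with bounded derivatives on a continuous space.

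## VI. Conclusions

We have found the order of the exponent in the least fixed point error of a black-box algorithm for a fractional power of the staggered determinant, in the range stated in Theorem 1. Fix $n$, $\kappa$ and a sufficiently large $L$, and consider algorithms that meet the hypothesis of Theorem 2. For large $N$, Theorems 1 and 2 then show that the number of solves per step needed for error $\varepsilon\le1$ is
$$
\Theta\Bigl(\min\bigl\{N,\ \ln N+\sqrt{\ln(1/\varepsilon)}\bigr\}\Bigr).
$$
With fixed shifts the square root is absent.

These are statements about exact arithmetic and worst-case operators. Multi-shift solvers already make the cost of RHMC depend only weakly on its degree [5], and we do not claim a practical speed-up. Our hard operators are dense, so the bounds do not constrain methods that exploit locality, such as single-link updates. We have not determined the best constants in the exponents.

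## Appendix A: Adaptive Solves

We use the ensemble of §IV A, with $N\ge K$. Let $G_1,G_2$ be independent $N\times K$ standard complex Gaussian matrices, and put
$$
T=\bigl(G_1^\dagger G_1,\ G_2^\dagger G_2,\ G_2^\dagger\Sigma G_1,\ G_1^\dagger\Sigma^2G_1,\ G_2^\dagger\Sigma^2G_2\bigr).
$$
Let $W_x$ be the $2K\times2K$ Gram matrix formed from those rows of $(G_1\ G_2)$ that belong to $x$. The $W_x$ are independent Wishart matrices with $k_x$ degrees of freedom, and $T$ is a linear function of them that does not depend on $k$.

Any real linear function $\Xi(T)$ has the form $\sum_x\operatorname{tr}H(\sigma_x)W_x$. Here $H(\sigma)$ is Hermitian, its diagonal blocks are affine in $\sigma^2$, and its off-diagonal blocks are proportional to $\sigma$. Conjugation by $\operatorname{diag}(1,-1)$ shows that $\det(1-iH(\sigma))$ is even in $\sigma$, and its degree is at most $4K$. Consequently
$$
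\langle e^{i\Xi(T)}\rangle_k=\prod_xr_\Xi(x)^{-k_x}, \tag{A1}
$$
where $r_\Xi$ is a polynomial of degree at most $2K$ with no zeros in $X$.

**Lemma 1.** *On the finite set of $k$ with sum $N$, every $K$-solve probability is a limit of functions with values in $[0,1]$ of the form*
$$
\int\mathcal L_t(k)\,\lambda(dt),\qquad \mathcal L_t(k)=\langle\psi_t(T)\rangle_k\prod_xp_t(x)^{k_x}. \tag{A2}
$$
*Here $\lambda$ is a positive measure, $\psi_t\ge0$ is bounded, and $p_t\ge0$ is a polynomial of degree at most $2K$. None of these depends on $k$. For fixed shifts, $p_t$ is a polynomial $p$ that is positive on $X$ and is determined by the shifts.*

*Proof.* The parameters of the $i$th solve are Borel functions of a random seed $\xi\in[0,1]$ and of the earlier answers $w_1,\dots,w_{i-1}$. The final probability of success, $F$, is a Borel function of $\xi$ and all the answers. By the theorems of Lusin and Tietze we may replace these $K+1$ functions by continuous ones, keeping $0\le F\le1$. We may do so in such a way that, for every $k$, they agree with the originals along the original run with probability as close to one as we please.

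Next add independent complex Gaussian noise of variance $\tau^2$ to each $\beta_i$ and to each component of $v_i'$. All systems are then almost surely non-singular. On the event of agreement, the noisy answers converge to the original ones as $\tau\to0$, by continuity and induction on $i$. It therefore suffices to show that the noisy procedure has the form (A2).

Let $t$ consist of $\xi$, the noise in the $\beta_i$, and the answers. Given $D$ and the first two of these, the answers have joint density
$$
\prod_{i=1}^K\frac{|\det(\alpha_iD+\beta_i)|^2}{(\pi\tau^2)^{2N}}\exp\Bigl(-\frac{|D(\alpha_iw_i-v_i)+\beta_iw_i-v_i'|^2}{\tau^2}\Bigr), \tag{A3}
$$
in which all the parameters are functions of $t$. The determinants contribute $\prod_xp_t(x)^{k_x}$, with
$$
p_t(x)=\prod_i|\beta_i^2+\alpha_i^2(x-1)|^2 .
$$

Choose $N\times K$ isometries $Y_1$ and $Y_2$ whose ranges contain, respectively, the upper and lower halves of the vectors $\alpha_iw_i-v_i$. The exponentials in (A3) depend on $B$ only through $BY_1$ and $B^\dagger Y_2$. The law of $B$ is invariant under $B\mapsto O_2BO_1^\dagger$ for unitaries $O_1,O_2$ that fix $Y_1,Y_2$. These rotate $(1-Y_2Y_2^\dagger)BY_1$ and $(1-Y_1Y_1^\dagger)B^\dagger Y_2$ independently, and leave $Y_2^\dagger BY_1$ unchanged. After averaging over them, the product of exponentials is a function of
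$$
Y_2^\dagger BY_1,\qquad Y_1^\dagger B^\dagger BY_1,\qquad Y_2^\dagger BB^\dagger Y_2
$$
alone. The frames $U^\dagger Y_1$ and $V^\dagger Y_2$ are distributed as $G_1(G_1^\dagger G_1)^{-1/2}$ and $G_2(G_2^\dagger G_2)^{-1/2}$. These three matrices are thus distributed as a fixed function of $T$. This defines $\psi_t$, and we absorb $F$ into $\lambda$.

For fixed shifts we leave $\alpha_i$ and $\beta_i$ unaltered throughout. When the algorithm makes its $i$th solve at a point of $E_0$, we still pose a system with the pair $(\alpha_i,\beta_i)$ to $D$, and discard the answer. Then $p_t$ is the same for all $t$. ∎

Write $e_x$ for the indicator vector of $\{x\}$.

**Corollary 1.** *(i) Every $K$-solve probability, restricted to subsets, lies in $\mathcal R(X)$.*

*(ii) Let $k$ have sum $N+1$ and positive entries, and let $p_t>0$ on $X$. Then $\mathcal L_t(k-e_x)=f_t(x)/p_t(x)$ on $X$, for a polynomial $f_t$ of degree at most $2K$.*

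*Proof.* (i) Let the coefficients $c_I$ annihilate $\mathcal R(X)$. By (A1), the complex measure $\sum_Ic_I\prod_{x\in I}p_t(x)\,\mathrm{Law}_I(T)$ has Fourier transform
$$
\sum_Ic_I\prod_{x\in I}\frac{p_t(x)}{r_\Xi(x)}=0 .
$$
The measure therefore vanishes, and so does $\sum_Ic_I\mathcal L_t(I)$. Integrate over $t$ and pass to the limit.

(ii) Let the coefficients $c_x$ annihilate the polynomials of degree at most $2K$. The Fourier transform of $\sum_xc_x\mathrm{Law}_{k-e_x}(T)$ is a multiple of $\sum_xc_xr_\Xi(x)=0$. Hence $\langle\psi_t(T)\rangle_{k-e_x}$ is such a polynomial in $x$. ∎

## Appendix B: Polynomials and Fractional Powers

Let $X$ be a set of $2m$ positive numbers, and put $\omega(z)=\prod_{x\in X}(z-x)$. Give $\mathbb C^X$ the Hilbert norm
$$
\|u\|^2=\sum_{x\in X}\frac{|u(x)|^2}{x^n|\omega'(x)|},
$$
and let $\mathcal P\subset\mathbb C^X$ be the space of polynomials of degree less than $m$.

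**Lemma 2.** *We have $\mathbb C^X=\mathcal P\oplus x^n\mathcal P$, and the projection $\Pi$ onto the second summand has norm at most $\Gamma=\Gamma(X)$. In particular, if $f_1,f_2\in\mathcal P$ are positive on $X$ and $|\ln(x^nf_1/f_2)|\le\eta$ there, then $\eta\ge1/2\Gamma$.*

*Proof.* Let $u=f+x^nr$ with $f,r\in\mathcal P$, and let $\bar r$ have the conjugate coefficients. Since $\deg\bar rf\le2m-2$, we have $\sum_x\bar r(x)f(x)/\omega'(x)=0$. The function $z^n\bar rr/\omega$ is $O(|z|^{n-2})$, so we may collapse a contour surrounding $X$ onto the negative axis. This gives
$$
\sum_x\frac{\bar r(x)u(x)}{\omega'(x)}=\frac{\sin\pi n}\pi\,\mathcal I,\qquad \mathcal I=\int_0^\infty\frac{s^n|r(-s)|^2}{\omega(-s)}\,ds,
$$
where $\omega(-s)>0$. By the Cauchy–Schwarz inequality,
$$
\mathcal I\sin\pi n\le\pi\|x^nr\|\,\|u\|. \tag{B1}
$$

The function $\varphi(y)=y^{n+1/2}r(y^2)/\prod_x(y+\sqrt x)$ is holomorphic in the right half plane and vanishes at infinity. It satisfies $\int_{\mathbb R}|\varphi(it)|^2dt=\mathcal I$. Cauchy's formula and the Cauchy–Schwarz inequality give $|\varphi(y)|^2\le\mathcal I/4\pi y$ for $y>0$. At $y=\sqrt x$ this reads
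$$
x^n|r(x)|^2\le\frac{\mathcal I}\pi\prod_{x'\ne x}(\sqrt x+\sqrt{x'})^2 .
$$
Dividing by $|\omega'(x)|$ and summing over $x$, we find $\pi\|x^nr\|^2\le\mathcal I\,\Gamma\sin\pi n$. With (B1) this yields $\|x^nr\|\le\Gamma\|u\|$. The sum is therefore direct, and it fills $\mathbb C^X$ by dimension.

For the last assertion, $\|x^nf_1\|\le\Gamma\|x^nf_1-f_2\|\le\Gamma(e^\eta-1)\|x^nf_1\|$. Since $\Gamma\ge1$, we obtain $\eta\ge\ln(1+1/\Gamma)\ge1/2\Gamma$. ∎

**Lemma 3.** *The geometric progression of $2m$ points from $1$ to $\kappa$ satisfies (5).*

*Proof.* The square roots of the points have logarithmic spacing $\delta=\ell/(4m-2)$, where $\ell=\ln\kappa$. Each product in $\Gamma$ is at most $\prod_{j=1}^m\coth^2(j\delta/2)$. The function $\ln\coth(u/2)$ is decreasing, and $m\delta\ge\ell/4$. The logarithm of the product is thus at most $2m\phi$, where $\phi$ is the mean of this function on $[0,\ell/4]$.

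Its integral over $(0,\infty)$ is $\pi^2/4$. For $\ell\ge1$ we have $\gamma\ge(\ln2)/\ell$, so $\phi\le\pi^2/\ell\le15\gamma$. For $\ell\le1$ we have $\gamma\ge\ln2$ and $\coth(u/2)\le3/u$ on the interval, so $\phi\le\ln(12e/\ell)\le15\gamma$. ∎

**Lemma 4.** *Let $|X|=2N$ with $N>4K$. Suppose that $a,b\in\mathcal R(X)$ are non-negative, that $a\ne0$, and that*
$$
e^{-\varepsilon}a(I)\le b(I)\prod_{x\in I}x^n\le e^\varepsilon a(I)\qquad\text{for all }I.
$$
*Then $\varepsilon\ge(6\Gamma)^{-N}$.*

*Proof.* Take $m=N$ in Lemma 2. The exterior power $\Lambda^N\mathbb C^X$ is the direct sum of the spaces
$$
\mathcal G_j=\Lambda^{N-j}\mathcal P\wedge\Lambda^j(x^n\mathcal P),\qquad0\le j\le N .
$$
For $|z|=1$, the operator $\Lambda^N(1+(z-1)\Pi)$ acts as $z^j$ on $\mathcal G_j$, and has norm at most $(3\Gamma)^N$. Taking Fourier coefficients in $z$ shows that the projection onto each $\mathcal G_j$ has norm at most $(3\Gamma)^N$.

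To a function $a$ on subsets we attach the vector
$$
\Omega[a]=\sum_Ia(I)\operatorname{Van}(I)\,e_I ,
$$
where $\operatorname{Van}(I)\neq0$ is the Vandermonde determinant of $I$ and $e_I$ is the ordered wedge of the $e_x$, $x\in I$. The $e_I$ are orthogonal. If $a(I)=\prod_{x\in I}R(x)$, then
$$
\Omega[a]=R\wedge xR\wedge\dots\wedge x^{N-1}R .
$$
Write $R=p/r$ with both degrees at most $2K$. Replace $1,x,\dots,x^{N-1}$ by a basis of $\mathcal P$ that begins with $r,xr,\dots,x^{N-2K-1}r$. This changes the wedge only by a scalar. Its first $N-2K$ factors become $p,xp,\dots,x^{N-2K-1}p$, all of which lie in $\mathcal P$. By linearity, $\Omega[a]\in\bigoplus_{j\le2K}\mathcal G_j$ for every $a\in\mathcal R(X)$.

Put $\tilde b(I)=b(I)\prod_{x\in I}x^n$. The same argument, with every factor multiplied by $x^n$, gives $\Omega[\tilde b]\in\bigoplus_{j\ge N-2K}\mathcal G_j$. The two ranges of $j$ are disjoint, so $\Omega[a]$ is the projection of $\Omega[a-\tilde b]$ onto the first of them. Since $|a-\tilde b|\le(e^\varepsilon-1)a$ pointwise,
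$$
\|\Omega[a]\|\le(2K+1)(3\Gamma)^N(e^\varepsilon-1)\,\|\Omega[a]\| .
$$
We may suppose $\varepsilon\le1$. Then $e^\varepsilon-1\le2\varepsilon$, and $2(2K+1)\le2^N$ gives the result. ∎

## Appendix C: Extensivity of the Error

We prove Theorem 2. Let $m=4K+1$, and let $X$ be the geometric progression with $2m$ points. Put $H=5000Lm^2/N$. By (5), for a suitable absolute constant the condition $N\ge N_*$ implies
$$
mH\le(128\Gamma)^{-2}. \tag{C1}
$$
By Lemma 1 we may suppose that $a$ and $b$ have the form (A2), with $e^{-2LN}\le a,b\le1$, at the cost of an arbitrarily small increase in $\varepsilon$. By (4),
$$
\Delta(k)=\ln b(k)-\ln a(k)+n\sum_xk_x\ln x
$$
satisfies $|\Delta|\le\varepsilon$.

**Convexity.** Let $k^0$ have sum $N$ and entries as nearly equal as possible, and put $r=N/16m$. We consider only those $k$ with sum $N$ that lie within Euclidean distance $2r$ of $k^0$. By (C1) their entries are at least $N/4m+2K$.

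The density of $W_x$ is a constant times $\det W_x^{k_x-2K}e^{-\operatorname{tr}W_x}/\prod_{i=1}^{2K}(k_x-i)!$. Hence, with $G(k)=\prod_x\prod_{i=1}^{2K}(k_x-i)!$,
$$
G(k)a(k)=\int\prod_xu_x^{k_x}\,\lambda'(dt\,dW),\qquad u_x=p_t(x)\det W_x\ge0, \tag{C2}
$$
for a positive measure $\lambda'$ that does not depend on $k$. By the Cauchy–Schwarz inequality $\phi_a=\ln(Ga)$ is convex along lattice lines, and so is $\phi_b=\ln(Gb)$.

**A point of small curvature.** Let $k^*$ maximise
$$
\ln a+\ln b-4LN|k-k^0|^2/r^2 .
$$
As $-4LN\le\ln a+\ln b\le0$, we have $|k^*-k^0|\le r$. Fix $x_0\in X$, put $v_x=e_{x_0}-e_x$, and let $1\le j\le r/2$ be an integer.

By maximality, the central second difference of $\ln a+\ln b$ at $k^*$ with step $jv_x$ is at most $16LNj^2/r^2=4096Lm^2j^2/N$. The unit second difference of $\ln y!$ is at most $1/y$, so the corresponding difference of $\ln G$ is at most $16Kmj^2/N$. The second differences of $\phi_a$ and $\phi_b$ are non-negative, and their sum is at most $Hj^2$. Thus, if $\phi(i)$ denotes either function at $k^*+iv_x$,
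$$
0\le\phi(j)-2\phi(0)+\phi(-j)\le Hj^2 . \tag{C3}
$$
By convexity, $(\phi(j)-\phi(0))/j-(\phi(1)-\phi(0))$ then lies in $[0,Hj]$. Since $\Delta$ is $\phi_b-\phi_a$ plus a linear function,
$$
|\Delta(k^*+v_x)-\Delta(k^*)|\le2\varepsilon/j+Hj . \tag{C4}
$$

**A typical run.** Normalise the integrand of (C2) at $k^*$ to a probability measure. Under this measure the variance of $u_{x_0}/u_x$, divided by its squared mean, is
$$
e^{\phi_a(2)-2\phi_a(1)+\phi_a(0)}-1\le e^{4H}-1\le8H,
$$
by convexity and (C3) with $j=2$. Its conditional mean given $t$, divided by its mean, is
$$
Y_x(t)=\frac{\mathcal L_t(k^*+v_x)\,a(k^*)}{\mathcal L_t(k^*)\,a(k^*+v_x)} .
$$
Hence $\sum_x\langle(Y_x-1)^2\rangle\le16mH$. There is therefore a $t$, with $p_t>0$ on $X$, such that $|\ln Y_x(t)|\le8\sqrt{mH}$ for every $x$.

Apply Corollary 1(ii) to $k^*+e_{x_0}$. It shows that $x\mapsto a(k^*+v_x)$ agrees, to within a factor $e^{8\sqrt{mH}}$, with a quotient of two polynomials of degree at most $2K$ that are positive on $X$. The same holds for $b$. Moreover $e^{\Delta(k^*+v_x)}$ is a constant times $x^{-n}b/a$.

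Combining these facts with (C4), we obtain polynomials $f_1,f_2$ of degree at most $4K<m$ to which Lemma 2 applies, with the conclusion
$$
\frac1{2\Gamma}\le\frac{2\varepsilon}j+Hj+16\sqrt{mH}.
$$
Choose $j=\lfloor1/(8\Gamma H)\rfloor$. By (C1) it lies between $1/(16\Gamma H)$ and $r/2$, and each of the last two terms is at most $1/8\Gamma$. Therefore
$$
\varepsilon\ge\frac j{8\Gamma}\ge\frac1{128\Gamma^2H}=\frac N{640000\,Lm^2\Gamma^2}\ge\frac N{N_*},
$$
where the last step uses (5) and $m\le5K$. ∎

## References

1. S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth, Phys. Lett. B **195**, 216 (1987).
2. S. Gottlieb, W. Liu, D. Toussaint, R. L. Renken and R. L. Sugar, Phys. Rev. D **35**, 2531 (1987).
3. M. A. Clark and A. D. Kennedy, *Asymptotics of fixed point distributions for inexact Monte Carlo algorithms*, arXiv:0705.2014.
4. I. Horváth, A. D. Kennedy and S. Sint, *A new exact method for dynamical fermion computations with non-local actions*, hep-lat/9809092.
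5. M. A. Clark, *The Rational Hybrid Monte Carlo algorithm*, hep-lat/0610048.
6. A. D. Kennedy and J. Kuti, Phys. Rev. Lett. **54**, 2473 (1985).
7. G. Bhanot and A. D. Kennedy, Phys. Lett. B **157**, 70 (1985).
8. M. A. Clark and A. D. Kennedy, *The RHMC algorithm for 2 flavours of dynamical staggered fermions*, hep-lat/0309084.
9. S. G. Gindikin, Funct. Anal. Appl. **9**, 50 (1975); see also A. D. Scott and A. D. Sokal, Acta Math. **213**, 323 (2014).
10. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, arXiv:2304.02599.
11. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.
12. B. Beckermann and L. Reichel, SIAM J. Numer. Anal. **47**, 3849 (2009).
13. A. Beskos, O. Papaspiliopoulos and G. O. Roberts, Bernoulli **12**, 1077 (2006).
14. C. A. Micchelli, Rocky Mountain J. Math. **10**, 485 (1980).
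15. A. Berele and A. Regev, Adv. Math. **64**, 118 (1987).
16. J. Bierkens, P. Fearnhead and G. Roberts, Ann. Statist. **47**, 1288 (2019).
17. S. Livingstone and G. Zanella, J. R. Stat. Soc. B **84**, 496 (2022).
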